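# Quasi-Polynomial Upper and Lower Bounds for Dual Dynamic Programming with Arbitrary Sequencing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a constant factor in the exponent, the best dimension-free complexity that unregularized dual dynamic programming (DDP) can attain on $T$-stage strongly convex problems with smooth coupling. This class contains the penalized form of convex problems with linear coupling constraints, for which the known dimension-free bound has an exponent of order $2^T$. We first show that the exponent drops to $\lceil\log_2T\rceil$ when the usual stage problems are solved in an order given by recursive bisection of the horizon, with averaged cuts and trial points. We then prove a lower bound for all methods built from such stage solves, whatever their rules for sequencing, cut selection and cut aggregation. For condition number $\kappa$, the optimal number of rounds of stage solves is $\kappa^{\Theta(\log\min\{T,\kappa\})}$. As $\kappa\to\infty$, the exponent lies between $(\frac12-o(1))\ln T$ and $\frac12\lceil\log_2T\rceil$. In particular, no such method is polynomial in $T$ and $\kappa$, even on linear-quadratic problems.

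**Keywords:** dual dynamic programming, nested decomposition, sequencing protocols, lower complexity bounds.

## 1 Introduction

Our starting point is the multistage convex program
$$
E^\star:=\min\Big\{\sum_{t=1}^TE_t(x_t):\ A_tx_t+B_tx_{t-1}=b_t,\ \ x_t\in X_t,\ \ t=1,\dots,T\Big\}.\tag{1}
$$
The state $x_0$ is given, each $E_t$ is finite and convex, and each $X_t\subset\mathbb R^{n_t}$ is a nonempty compact convex set of diameter at most $D$. A point of $X:=X_1\times\dots\times X_T$ is an $\varepsilon$-solution of (1) if its cost is at most $E^\star+\varepsilon$ and its constraint residual has Euclidean norm at most $\varepsilon$.

Dual dynamic programming (DDP), also called nested Benders decomposition [4], treats (1) one stage at a time. A stage receives a trial point from its predecessor and cuts from its successor. Solving it produces a new trial point for the successor and a new cut for the predecessor. The complexity bounds in [10, 12, 24] for DDP and its stochastic version [18] grow exponentially with the state dimension.

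Barros, Guigues, Liang and Monteiro [3] removed this dependence. They penalize the coupling constraints and add a small fixed quadratic term, which gives a strongly convex problem
$$
G^\star:=\min_{x\in X}\Big\{G(x):=\sum_{t=1}^TF_t(x_t,x_{t-1})\Big\}.\tag{2}
$$
They show that classical DDP and a two-cut variant, applied to (2), find an $\varepsilon$-solution of (1) in
$$
\mathcal O\Big(\big(T^2D^4/\varepsilon^4\big)^{2^{T-1}-1}\log(1/\varepsilon)\Big)\tag{3}
$$
forward and backward passes. The exponent $2^{T-1}-1$ also appears in the stochastic extension [2].

Alternating passes are only one possible order of the stage solves. Other orders, known as sequencing protocols, have been studied since the early work on nested decomposition [4, 7, 14, 21, 22]. We know of no dimension-free comparison between them. This suggests the following question. If the order of the solves and the management of the cuts may be chosen freely, what is the best dimension-free complexity of DDP? In particular, can it be polynomial?

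We answer this question for strongly convex problems (2) with smooth coupling, a class that contains the reformulation of (1) used in [3]. Work is counted in rounds, where a round is a batch of simultaneous stage solves. If $\kappa$ is the ratio of the smoothness and strong convexity constants, the optimal number of rounds is
$$
\kappa^{\Theta(\log\min\{T,\kappa\})}.\tag{4}
$$
The two halves of (4) are our two contributions.

**Bisection DDP.** A block of consecutive stages has the same strong convexity and smoothness constants as a single stage. A block can therefore be treated as a two-stage problem whose stages are its two halves. Recursion gives a method, called BDDP, that solves only ordinary stage problems with one aggregated cut. It finds an $\varepsilon$-solution of (1) in
$$
\big[\tilde{\mathcal O}\big(\sqrt T\,D/\varepsilon\big)\big]^{\lceil\log_2T\rceil}\tag{5}
$$
rounds of at most $T$ stage solves each. For $T=8$, the power of $1/\varepsilon$ is $508$ in (3) and $3$ in (5).

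Several ingredients of BDDP are known. The two-block step is Nesterov's acceleration [17], in the form given by Tseng [20] and read as a primal-dual method by Lan and Zhou [11]. Warm-started inexact inner solves are used as in [13]. Merging stages into blocks goes back at least to [23], and relaxed exchanges across a time interface are studied in [6]. For long horizons we use overlapping windows and decay of sensitivity, as in [15].

**A lower bound for every protocol.** Fix $\gamma<1/2$. For large $T$, and $\kappa$ at least a fixed power of $T$, we construct a linear-quadratic problem on which every unregularized DDP method needs more than $\kappa^{\gamma\log T}$ rounds. The method may know all the data and use unlimited memory and parallelism. An accelerated gradient method solves the same problem in $\mathcal O(\sqrt\kappa\log\kappa)$ steps.

Earlier lower bounds for DDP, such as that of [24], concern specific algorithms and their dependence on the dimension. Our proof represents iterates by polynomials and uses potential theory, as is customary for Krylov methods [5, 16]. The new point is that DDP produces only polynomials with nonnegative coefficients. This lets us multiply lower bounds coming from $\Theta(\log T)$ different time scales. The hard instances have unbounded or very large feasible sets. Hence the result does not exclude a bound for (1) that is polynomial in $T$, $1/\varepsilon$ and the diameter $D$.

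Section 2 defines the class of methods, describes BDDP and states the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 concludes, and Appendix A contains two technical lemmas.

### 1.1 Basic definitions and notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\log$ for the natural logarithm. The symbol $\tilde{\mathcal O}$ hides logarithmic factors. The gradient with respect to the second argument is $\nabla_2$.

A function is $L$-smooth if its gradient is $L$-Lipschitz. We use the standard characterizations of convex $L$-smooth functions in [17, Theorem 2.1.5]. We also use that a nonnegative $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Lg$, and that the conjugate of a closed $\mu$-strongly convex function is $(1/\mu)$-smooth.

## 2 DDP methods for a class of strongly convex problems

Subsection 2.1 gives the assumptions and defines DDP methods. Subsection 2.2 presents BDDP and its complexity, and Subsection 2.3 applies it to (1). Subsection 2.4 states the lower bound.

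### 2.1 Problem formulation

Let $0<\mu\le L$. We impose the following conditions on (2) for $t=1,\dots,T$:

- **A0.** $X_t\subset\mathbb R^{n_t}$ is nonempty, closed and convex;
- **A1.** $(u,x)\mapsto F_t(u,x)-\frac\mu2\|u\|^2$ is finite and convex on $\mathbb R^{n_t}\times\mathbb R^{n_{t-1}}$;
- **A2.** $F_t(u,\cdot)$ is $L$-smooth for every $u\in X_t$.

No smoothness in $u$ is required. The general theorem of [3] assumes only that $F_t$ is convex, strongly convex in $u$ and Lipschitz in $x$. Corollary 2.3 covers that setting after smoothing.

Set $\kappa:=L/\mu$ and $\omega:=\sqrt\kappa$. Since $x_0$ is fixed, we take $F_1$ to be independent of its second argument. An $\varepsilon$-solution of (2) is a point $x\in X$ with $G(x)\le G^\star+\varepsilon$.

The cost-to-go functions are $\mathcal Q_T\equiv0$ and $\mathcal Q_{t-1}(x)=\min_{u\in X_t}F_t(u,x)+\mathcal Q_t(u)$. A *cut* for $\mathcal Q_t$ is an affine minorant of $\mathcal Q_t$ on $X_t$. A *solve of stage $t$* takes a point $x$ and a maximum $\Gamma$ of finitely many cuts for $\mathcal Q_t$. It computes
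$$
\hat x=\operatorname*{argmin}_{u\in X_t}F_t(u,x)+\Gamma(u),\qquad \hat s=\nabla_2F_t(\hat x,x),\tag{6}
$$
and returns the trial point $\hat x$ and the function $F_t(\hat x,x)+\Gamma(\hat x)+\langle\hat s,\cdot-x\rangle$. By Lemma A.1, this function is a cut for $\mathcal Q_{t-1}$. If $\Gamma$ is a single cut with slope $s$, its intercept does not affect (6), and we write $(\hat x,\hat s)=S_t(x,s)$.

**Definition 2.1.** A *DDP method* keeps, for each $t$, a pool of trial points and a pool of cuts for $\mathcal Q_t$. The only trial point of stage $0$ is $x_0$, and the only cut for $\mathcal Q_T$ is $0$. The instance supplies an initial point $x_t^0\in X_t$ for $1\le t\le T$ and an initial cut with slope $s_t^0$ for $1\le t\le T-1$.

In a *round*, the method performs finitely many stage solves and then adds the results to the pools. In a solve of stage $t$:

- $x$ is a convex combination of pooled trial points of stage $t-1$;
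- $\Gamma$ is a maximum of finitely many convex combinations of pooled cuts for $\mathcal Q_t$.

The output consists of one convex combination of pooled trial points for each stage. All choices are arbitrary and may depend on the whole instance.

This definition contains the multi-cut and two-cut methods of [3], whose iterations take at most $2T$ rounds. It also contains every sequencing protocol, every cut selection rule (see, e.g., [8]), and parallel or asynchronous variants. It excludes methods that change the stage problem during the run, for example through the proximal terms of [1, 9].

We measure states and slopes in the weighted norms
$$
|x|:=\sqrt\mu\,\|x\|,\qquad |s|:=\|s\|/\sqrt L,\qquad\text{so that}\qquad|\langle s,x\rangle|\le\omega\,|s|\,|x|.\tag{7}
$$
For a tuple of states and slopes, $|\cdot|^2$ is the sum of the squared norms of its entries.

A *block* is a set $I=\{i,\dots,j\}$ of stages. An *input* for $I$ is a pair $\zeta=(x_{i-1},s_j)$. A *record* on $I$ is a tuple $z=(z_t)_{t\in I}$ with $z_t=(x_t,s_{t-1})$. On the full horizon we always put $s_0=0$ and $s_T=0$. The initial data form a record $z^0$. The solution $x^\star$ of (2) and the slopes $s_t^\star=\nabla\mathcal Q_t(x_t^\star)$ form a record $z^\star$. We set
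$$
R:=|z^0-z^\star|.
$$

### 2.2 Bisection DDP with $T$ stages

The method uses the parameters
$$
\tau:=\frac1{2\omega},\qquad K:=\lceil16\,\omega\log(64\kappa)\rceil.\tag{8}
$$
Its core is a recursive procedure that improves a record on a block. We write $x_m(z)$ and $s_m(z)$ for the corresponding entries of a record $z$.

---

**Procedure BISECT$(I,\zeta,z)$.**

**Inputs:** a block $I=\{i,\dots,j\}$, an input $\zeta=(x_{i-1},s_j)$ and a record $z$ on $I$.

**Step 1 (one stage).** If $i=j$, return $S_i(\zeta)$.

**Step 2 (splitting).** Set $m=\lfloor(i+j)/2\rfloor$, $I'=\{i,\dots,m\}$ and $I''=\{m+1,\dots,j\}$. Write $z=(z',z'')$ accordingly. Set $x=x_m(z')$ and $s=s_m(z'')$.

**Step 3 (exchange between the halves).** Repeat $K$ times:
$$
\begin{aligned}
z'&\leftarrow\mathrm{BISECT}\big(I',(x_{i-1},s),z'\big),& y&\leftarrow(1-\tau)x+\tau x_m(z'),\\
z''&\leftarrow\mathrm{BISECT}\big(I'',(y,s_j),z''\big),& s&\leftarrow(1-\tau)s+\tau s_m(z''),\\
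z'&\leftarrow\mathrm{BISECT}\big(I',(x_{i-1},s),z'\big),& x&\leftarrow(1-\tau)x+\tau x_m(z').
\end{aligned}
$$

**Step 4.** Return $(z',z'')$.

---

For $c=1,\dots,T$, define the window $I_c:=\{t\in\{1,\dots,T\}:|t-c|\le2K\}$.

---

**BDDP: Bisection Dual Dynamic Programming.**

**Inputs:** $\varepsilon>0$ and the record $z^0$.

**Step 1 (initialization).** Set $k=0$.

**Step 2 (stopping test).** Compute $\hat z_t=(\hat x_t,\hat s_{t-1})=S_t(x_{t-1}^k,s_t^k)$ for all $t$, and set $g^k=\frac\kappa2|\hat z-z^k|^2$. If $g^k\le\varepsilon$, output $\hat x$ and stop.

**Step 3 (update).** For each $c$, run BISECT on $I_c$ with input and record read from $z^k$. Let $z_c^{k+1}$ be entry $c$ of the result. Set $k\leftarrow k+1$ and return to Step 2.

---

We add three remarks. First, every slope in BDDP is the slope of a convex combination of pooled cuts, and every state is a convex combination of pooled trial points. Thus BDDP is a DDP method. Second, each index $m$ splits only one block of the recursion. BISECT therefore holds two slopes per stage, an aggregated one and a recent one, like the two-cut method of [3]. Third, if $T\le2K+1$, all windows coincide and Step 3 is a single call.

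**Theorem 2.2.** *Suppose that A0–A2 hold, and let*
$$
d:=\big\lceil\log_2\min\{T,4K+1\}\big\rceil,\qquad \bar k:=\big\lceil\log_4\max\{1,5\kappa^2R^2/\varepsilon\}\big\rceil.
$$
*Then BDDP stops with an $\varepsilon$-solution of (2) after at most*
$$
(1+\bar k)\big(1+(3K)^d\big)\tag{9}
$$
*rounds, each containing at most $T$ stage solves.*

The bound (9) does not involve the dimensions. Once $T\ge4K+1$, it does not involve $T$ either.

The theorem also applies to nested decomposition on a finite scenario tree. Let $x_t$ collect all decisions at depth $t$, and weight the inner product by the node probabilities. Then A1 and A2 pass from the node costs to $F_t$ with the same constants, and $S_t$ separates over the nodes.

### 2.3 Complexity of BDDP applied to problem (1)

Let $p^\star$ be a Lagrange multiplier for the coupling constraints of (1), and let $\rho:=(4\|p^\star\|+8)/\varepsilon$. We use the following fact [3, Lemma A.3]: any point that minimizes
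$$
\sum_{t=1}^T\Big[E_t(x_t)+\frac\rho2\|A_tx_t+B_tx_{t-1}-b_t\|^2\Big]
$$
over $X$ to within $\varepsilon$ is an $\varepsilon$-solution of (1). Let $B:=\max_t\|B_t\|$, and let $H$ bound all the residuals $\|A_tx_t+B_tx_{t-1}-b_t\|$ on $X$.

**Corollary 2.3.** *Start from any $x^0\in X$ and constant cuts.*

*a) BDDP, applied to a fixed reformulation of (1), finds an $\varepsilon$-solution of (1) within the bound (9), evaluated at tolerance $\varepsilon/2$ with*
$$
\kappa=1+(4\|p^\star\|+8)\frac{B^2TD^2}{\varepsilon^2},\qquad R^2\le\varepsilon+\rho TH^2.
$$
*For fixed $B$ and $\|p^\star\|$, this gives (5).*

*b) Suppose only that each $F_t$ is finite and convex, that $F_t(u,\cdot)$ is $M$-Lipschitz on $X_{t-1}$ for $u\in X_t$, and that the $X_t$ are as in (1). BDDP, applied to a fixed reformulation of (2), finds an $\varepsilon$-solution of (2) in $[\tilde{\mathcal O}(1+TMD/\varepsilon)]^{\lceil\log_2T\rceil}$ rounds.*

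**Proof.** a) Take $\mu=\varepsilon/(TD^2)$, $L=\mu+\rho B^2$ and, following [3],
$$
F_t(u,x)=E_t(u)+\frac\rho2\|A_tu+B_tx-b_t\|^2+\frac\mu2\|u-x_t^0\|^2.
$$
Then A0–A2 hold. The last terms add between $0$ and $\varepsilon/2$ to the total cost, so an $\varepsilon/2$-solution of (2) is an $\varepsilon$-solution of (1). The bound on $R$ follows from $\|s_t^\star\|\le\rho BH$.

b) Take $\mu=\varepsilon/(2TD^2)$ and $L=\mu+2TM^2/\varepsilon$. With $X_0=\{x_0\}$, replace $F_t(u,x)$ by
$$
\min_{y\in X_{t-1}}\Big\{F_t(u,y)+\frac L2\|y-x\|^2\Big\}+\frac\mu2\|u-x_t^0\|^2.
$$
Then A0–A2 hold with $\kappa=1+4T^2M^2D^2/\varepsilon^2$, and $R^2\le2TLD^2$. On $X_t\times X_{t-1}$, the minimum lies between $F_t-M^2/(2L)$ and $F_t$. Hence $G$ changes by at most $\varepsilon/4$ on $X$, and Theorem 2.2 with tolerance $\varepsilon/2$ gives the claim. ∎

### 2.4 A lower bound for all DDP methods

The next theorem shows that an exponent of order $\log T$ is necessary.

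**Theorem 2.4.** *For every $\gamma\in(0,1/2)$ there is a constant $C$ with the following property. For all $T\ge C$ and $\kappa\ge T^C$, there is an instance of (2) with quadratic $F_t$, satisfying A0–A2 with $L/\mu=\kappa$, on which every DDP method needs more than*
$$
\kappa^{\gamma\log T}
$$
*rounds to output an $(R^2/\kappa^2)$-solution.*

Let $N^\star(T,\kappa)$ be the least number of rounds in which some DDP method finds an $(R^2/\kappa^2)$-solution of every instance with parameters $T$ and $\kappa$, in every dimension.

**Corollary 2.5.** *For all $T$ and $\kappa$ larger than an absolute constant,*
$$
\log N^\star(T,\kappa)=\Theta\big(\log\kappa\cdot\log\min\{T,\kappa\}\big).
$$
*Moreover, with $o(1)$ referring to $T\to\infty$,*
$$
\Big(\frac12-o(1)\Big)\log T\le\liminf_{\kappa\to\infty}\frac{\log N^\star(T,\kappa)}{\log\kappa}\le\limsup_{\kappa\to\infty}\frac{\log N^\star(T,\kappa)}{\log\kappa}\le\frac12\lceil\log_2T\rceil.
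$$

The ratio of the two outer terms tends to $1/\log2\approx1.44$. Both results are proved in Section 4.

## 3 Complexity analysis of BDDP

This section proves Theorem 2.2. For a block $I=\{i,\dots,j\}$ with input $\zeta=(x_{i-1},s_j)$, consider the equations
$$
(x_t,s_{t-1})=S_t(x_{t-1},s_t),\qquad t\in I.\tag{10}
$$
Define also $V_j:=\langle s_j,\cdot\rangle$ and $V_{t-1}(x):=\min_{u\in X_t}F_t(u,x)+V_t(u)$ for $t\in I$. By Lemma A.1, these functions are convex and $L$-smooth.

The first lemma shows that the sensitivity of a block to its input does not grow with its length.

**Lemma 3.1.** *The following statements hold.*

*a) Let $\Delta$ denote differences between two solutions of (10), possibly with different inputs, and let $P_t:=\langle\Delta s_t,\Delta x_t\rangle$. Then*
$$
|\Delta z_t|^2\le2(P_{t-1}-P_t),\qquad t\in I.\tag{11}
$$

*b) System (10) has a unique solution $Z_I(\zeta)$, and*
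$$
|Z_I(\zeta)-Z_I(\tilde\zeta)|\le2\omega|\zeta-\tilde\zeta|.\tag{12}
$$
*Its states minimize $\sum_{t\in I}F_t(x_t,x_{t-1})+\langle s_j,x_j\rangle$ over $X_i\times\dots\times X_j$, and its slopes are $s_t=\nabla V_t(x_t)$.*

**Proof.** a) Mark the second solution with tildes. Lemma A.1, applied to $F_t(u,x)+\langle s_t,u\rangle$, gives
$$
F_t(\tilde x_t,\tilde x_{t-1})-F_t(x_t,x_{t-1})+\langle s_t,\tilde x_t-x_t\rangle-\langle s_{t-1},\tilde x_{t-1}-x_{t-1}\rangle\ge\tfrac14|\Delta z_t|^2.
$$
Adding the same inequality with the two solutions exchanged yields (11).

b) Summing (11) over $I$ and using (7), we get
$$
|\Delta z|^2\le2\omega\big(|\Delta x_{i-1}||\Delta s_{i-1}|+|\Delta x_j||\Delta s_j|\big)\le2\omega|\Delta\zeta||\Delta z|.
$$
This proves uniqueness and (12).

For existence, take the minimizing states and set $s_t=\nabla V_t(x_t)$. Then $x_t$ minimizes $F_t(\cdot,x_{t-1})+V_t$ over $X_t$. Its optimality condition is unchanged when $V_t$ is replaced by $\langle s_t,\cdot\rangle$. Lemma A.1 gives $s_{t-1}=\nabla_2F_t(x_t,x_{t-1})$, so (10) holds. ∎

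In particular, $z^\star$ solves (10) on the full horizon, and hence on each block with the input read from $z^\star$.

Now fix a block with $i<j$ and an input $\zeta$, and split the block as in BISECT. Write
$$
Z'(s):=Z_{I'}(x_{i-1},s),\qquad Z''(x):=Z_{I''}(x,s_j).
$$
Let $x^\circ$ and $s^\circ$ be the entries $x_m$ and $s_m$ of $Z_I(\zeta)$. By uniqueness, $Z_I(\zeta)=(Z'(s^\circ),Z''(x^\circ))$. If the recursive calls were exact, one repetition of Step 3 would map $(x,s)$ to the pair $(\bar x,\bar s)$ given by
$$
\begin{aligned}
u&=x_m(Z'(s)),&\bar y&=(1-\tau)x+\tau u,\\
\hat s&=s_m(Z''(\bar y)),&\bar s&=(1-\tau)s+\tau\hat s,\\
\bar u&=x_m(Z'(\bar s)),&\bar x&=(1-\tau)x+\tau\bar u.
\end{aligned}\tag{13}
$$
The next lemma gives a Lipschitz potential for this map.

**Lemma 3.2.** *There is a function $r(x,s)$ that vanishes at $(x^\circ,s^\circ)$, is $\sqrt2\,\omega$-Lipschitz in the norm $|\cdot|$, and satisfies*
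$$
|(x,s)-(x^\circ,s^\circ)|\le r(x,s),\qquad r(\bar x,\bar s)\le(1-\tau/2)\,r(x,s).
$$

**Proof.** For $v\in X_m$, let $f_0(v)$ be the least cost of stages $i,\dots,m$ among trajectories that start at $x_{i-1}$ and end at $v$. Put $f_0=+\infty$ outside $X_m$. By A0 and A1, $f_0$ is closed and $\mu$-strongly convex.

The map (13) commutes with translations, so we measure states from $x^\circ$ and slopes from $s^\circ$. In these coordinates, define
$$
\begin{aligned}
f(v)&:=f_0(x^\circ+v)-f_0(x^\circ)+\langle s^\circ,v\rangle,\\
q(x)&:=V_m(x^\circ+x)-V_m(x^\circ)-\langle s^\circ,x\rangle,\\
h(s)&:=-\min_v\{f(v)+\langle s,v\rangle\}.
\end{aligned}
$$
By Lemma 3.1(b), the points $u$ and $\bar u$ attain the minima defining $h(s)$ and $h(\bar s)$, and $\hat s=\nabla q(\bar y)$. Moreover, $f(v)\ge\frac12|v|^2$. The functions $q$ and $h$ are convex, nonnegative and zero at the origin, and they are $\kappa$-smooth in the norms (7).

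Set
$$
\Phi(x,s):=q(x)+h(s)+\tfrac12|x|^2+\tfrac12|s|^2,\qquad r:=\sqrt{2\Phi}.
$$
The lower bound on $r$ is immediate. Since $\Phi$ is nonnegative and $(\kappa+1)$-smooth, $r$ is Lipschitz with constant $\sqrt{\kappa+1}\le\sqrt2\,\omega$.

It remains to prove the decrease. Convexity and smoothness of $q$ give
$$
q(\bar y)\le q(x)+\langle\hat s,\bar y-x\rangle,\qquad q(\bar y)\le\langle\hat s,\bar y\rangle-\tfrac12|\hat s|^2.
$$
Combine these with weights $1-\tau$ and $\tau$, and apply smoothness along $\bar x-\bar y=\tau(\bar u-u)$. This gives
$$
q(\bar x)\le(1-\tau)q(x)+\tau\langle\hat s,\bar u\rangle-\frac\tau2|\hat s|^2+\frac{\kappa\tau^2}2|\bar u-u|^2.
$$
Strong convexity of $f$ gives
$$
\begin{aligned}
h(\bar s)&=-(1-\tau)\big[f(\bar u)+\langle s,\bar u\rangle\big]-\tau\big[f(\bar u)+\langle\hat s,\bar u\rangle\big]\\
&\le(1-\tau)h(s)-\frac{1-\tau}2|\bar u-u|^2-\frac\tau2|\bar u|^2-\tau\langle\hat s,\bar u\rangle.
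\end{aligned}
$$
Finally, convexity of the squared norm gives
$$
\tfrac12\big(|\bar x|^2+|\bar s|^2\big)\le\tfrac{1-\tau}2\big(|x|^2+|s|^2\big)+\tfrac\tau2\big(|\bar u|^2+|\hat s|^2\big).
$$
Since $\kappa\tau^2=1/4\le1-\tau$, the sum of the last three inequalities yields $\Phi(\bar x,\bar s)\le(1-\tau)\Phi(x,s)$. Now use $\sqrt{1-\tau}\le1-\tau/2$. ∎

We next show that the same relative accuracy suffices at every depth of the recursion.

**Lemma 3.3.** *Let $\chi:=1/(256\kappa)$. A call $\mathrm{BISECT}(I,\zeta,z)$ performs at most $(3K)^{\lceil\log_2|I|\rceil}$ stage solves, and its output $z^+$ satisfies*
$$
|z^+-Z_I(\zeta)|\le\chi\,|z-Z_I(\zeta)|.\tag{14}
$$

**Proof.** A call makes $3K$ calls on blocks of length at most $\lceil|I|/2\rceil$, which gives the count.

We prove (14) by induction on $|I|$. The output is exact if $|I|=1$. Let $|I|\ge2$, and translate all variables so that $Z_I(\zeta)=0$. Then $Z'$ and $Z''$ vanish at the origin and are $2\omega$-Lipschitz. Note that $2\omega\tau=1$.

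Suppose that, before a repetition of Step 3,
$$
r(x,s)\le\varrho,\qquad|z'|\le8\omega\varrho,\qquad|z''|\le8\omega\varrho.\tag{15}
$$
We show that (15) holds afterwards with $(1-\tau/4)\varrho$ in place of $\varrho$.

Let $y,s^+,x^+$ be the computed values, and let $\bar y,\bar s,\bar x$ be as in (13). By Lemma 3.2, each of $|x|$, $|s|$ and $|\bar s|$ is at most $\varrho$. Hence $|\bar y|\le2\varrho$. Let $e_1,e_2,e_3$ be the distances from the outputs of the three calls to $Z'(s)$, $Z''(y)$ and $Z'(s^+)$. The induction hypothesis and (12) give, in order,
$$
\begin{aligned}
e_1&\le\chi(8+2)\omega\varrho,&|y-\bar y|&\le\tau e_1,&|y|&\le3\varrho,\\
e_2&\le\chi(8+6)\omega\varrho,&|s^+-\bar s|&\le\tau(e_1+e_2),&|s^+|&\le2\varrho,\\
e_3&\le\chi\big(e_1+2\omega|s^+-s|\big)\le7\chi\omega\varrho,&|x^+-\bar x|&\le\tau(e_1+e_2+e_3).
\end{aligned}
$$
Thus $e:=e_1+e_2+e_3\le31\chi\omega\varrho\le\tau\varrho/4$. By Lemma 3.2,
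$$
r(x^+,s^+)\le(1-\tau/2)\varrho+\sqrt2\,\omega\cdot\sqrt2\,\tau e\le(1-\tau/4)\varrho.
$$
The two new records have norms at most $4\omega\varrho+e_3$ and $6\omega\varrho+e_2$. Both are at most $7\omega\varrho\le8\omega(1-\tau/4)\varrho$. This proves the claim.

Initially, (15) holds with $\varrho=\sqrt2\,\omega|z|$. After $K$ repetitions, (8) gives
$$
|z^+|\le16\kappa(1-\tau/4)^K|z|\le16\kappa\,e^{-K/(8\omega)}|z|\le16\kappa(64\kappa)^{-2}|z|=\chi|z|.\qquad∎
$$

The following lemma shows that windows of length at most $4K+1$ suffice for any horizon.

**Lemma 3.4.** *Each execution of Step 3 of BDDP satisfies $|z^{k+1}-z^\star|\le\frac12|z^k-z^\star|$.*

**Proof.** Put $\varrho=|z^k-z^\star|$. Let $\zeta_c$ be the input of $I_c$ read from $z^k$, and let $d_c$ be its distance from the input read from $z^\star$. The entries $x_0$ and $s_T$ are exact, and every other entry is an input of at most one window. Hence $\sum_cd_c^2\le\varrho^2$.

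Fix $c$. Apply Lemma 3.1(a) to $Z_{I_c}(\zeta_c)$ and the restriction of $z^\star$ to $I_c$. Let $\Sigma_l$ be the sum of $|\Delta z_t|^2$ over $t\in I_c$ with $|t-c|\le l$. For $1\le l\le2K-1$, put $\alpha=\max\{c-l,1\}$ and $\beta=\min\{c+l,T\}$. By (11),
$$
\Sigma_l\le2|P_{\alpha-1}|+2|P_\beta|.
$$
If $\alpha=1$, then $P_{\alpha-1}=0$. Otherwise (7) gives $2|P_{\alpha-1}|\le\omega(|\Delta z_{\alpha-1}|^2+|\Delta z_\alpha|^2)$. Likewise, either $\beta=T$ and $P_\beta=0$, or $2|P_\beta|\le\omega(|\Delta z_\beta|^2+|\Delta z_{\beta+1}|^2)$. Therefore
$$
\Sigma_{l-1}\le\Sigma_l\le\omega(\Sigma_{l+1}-\Sigma_{l-1}),\qquad\text{and so}\qquad\Sigma_{l-1}\le\frac\omega{1+\omega}\Sigma_{l+1}.
$$
Iterating and using (12), we obtain $\Sigma_0\le e^{-K/(2\omega)}\,4\kappa d_c^2\le d_c^2/16$.

By Lemma 3.3 and (12),
$$
|z_c^{k+1}-z_c^\star|\le\frac{d_c}4+\chi\Big(\big|(z^k-z^\star)_{I_c}\big|+2\omega d_c\Big).
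$$
Each stage lies in at most $4K+1$ windows. Since $\log(64\kappa)\le4.2\,\omega$, we have $\sqrt{4K+1}\le17\omega$. Taking the Euclidean norm over $c$ gives
$$
|z^{k+1}-z^\star|\le(1/4+19\chi\omega)\varrho\le\varrho/2.\qquad∎
$$

The last lemma justifies the stopping test.

**Lemma 3.5.** *In Step 2 of BDDP, $G(\hat x)-G^\star\le g^k\le5\kappa^2|z^k-z^\star|^2$.*

**Proof.** Omit the index $k$ and put $\hat x_0=x_0^\star=x_0$. Lemma A.1 and A2 give
$$
\begin{aligned}
F_t(x_t^\star,x_{t-1}^\star)&\ge F_t(\hat x_t,x_{t-1})-\langle s_t,x_t^\star-\hat x_t\rangle+\langle\hat s_{t-1},x_{t-1}^\star-x_{t-1}\rangle+\tfrac12|x_t^\star-\hat x_t|^2,\\
F_t(\hat x_t,\hat x_{t-1})&\le F_t(\hat x_t,x_{t-1})+\langle\hat s_{t-1},\hat x_{t-1}-x_{t-1}\rangle+\tfrac\kappa2|\hat x_{t-1}-x_{t-1}|^2.
\end{aligned}
$$
Subtracting, summing over $t$ and using (7), we find
$$
G(\hat x)-G^\star\le\sum_{t=1}^{T-1}\Big[\langle s_t-\hat s_t,x_t^\star-\hat x_t\rangle-\tfrac12|x_t^\star-\hat x_t|^2+\tfrac\kappa2|\hat x_t-x_t|^2\Big]\le\frac\kappa2|\hat z-z|^2.
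$$
Next, (12) for single stages gives $|\hat z-z^\star|\le2\omega|z-z^\star|$. Hence $|\hat z-z|\le3\omega|z-z^\star|$, which yields the second inequality. ∎

**Proof of Theorem 2.2.** Lemmas 3.4 and 3.5 give $g^k\le5\kappa^2R^24^{-k}$. Thus BDDP stops at some $k\le\bar k$, and its output is an $\varepsilon$-solution by Lemma 3.5. Step 2 takes one round. The $T$ calls in Step 3 are independent, and each makes at most $(3K)^d$ solves by Lemma 3.3. Running them side by side gives (9). ∎

## 4 Analysis of the lower bound

This section proves Theorem 2.4 and Corollary 2.5. We first build a family of instances and choose its parameters at the end.

Let $T\ge3$, $J\ge1$ and $N\ge1$ be integers. Let $\theta\in(0,1)$ and $0<\delta<\lambda:=1/(3T^2)$. Define
$$
\bar\delta:=\delta^\theta\lambda^{1-\theta},\qquad\eta:=2\sqrt{\delta/\bar\delta},\qquad a_0:=\delta^{-1/(2T-4)},\qquad a_{j+1}:=a_j^{1/\theta},\tag{16}
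$$
and assume that $\eta\le1/10$. Let $\nu$ be the probability measure on $[\delta,\bar\delta]$ given by Lemma A.2. Carathéodory's theorem, applied to the moment curve, gives at most $2N+1$ nodes $w_i\in[\delta,\bar\delta]$ and weights $\nu_i>0$ such that
$$
\sum_i\nu_i\,g(w_i)=\int g\,d\nu\qquad\text{for all polynomials }g\text{ of degree at most }2N.\tag{17}
$$

Index the coordinates of $\mathbb R^n$ by the pairs $(j,i)$ with $0\le j\le J-1$. Let $A$ and $W$ be the diagonal matrices whose $(j,i)$ entries are $a_j$ and $w_i$. Let $\xi$ be the vector with entries $\xi_{ji}=\sqrt{\nu_i}$. The instance is
$$
X_t=\mathbb R^n,\qquad x_0=0,\qquad F_t(u,x)=\tfrac12\|u-Ax\|^2+\tfrac12\langle Wx,x\rangle,\tag{18}
$$
with $F_1(u,x)=\frac12\|u\|^2$. The initial data are $x_t^0=\xi$ and $s_t^0=-\xi/T$. Cuts with these slopes exist because $\mathcal Q_t$ is a positive definite quadratic form for $1\le t\le T-1$.

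Here $z^\star=0$ and $G^\star=0$. Put $L_0:=a_{J-1}^2+1$. Checking the $2\times2$ Hessian in each coordinate shows that A0–A2 hold with
$$
\mu=\delta/L_0\qquad\text{and any}\qquad L\ge L_0.\tag{19}
$$

The following lemma describes everything a DDP method can reach on this instance.

**Lemma 4.1.** *Run any DDP method on (18) for $k$ rounds, and let $1\le t\le T-1$. Every convex combination of pooled trial points of stage $t$ has entries $\xi_{ji}\,p(a_j,-w_i)$. Every convex combination of pooled slopes for $\mathcal Q_t$ has entries $-\xi_{ji}\,q(a_j,-w_i)$. Here $p(a,v)$ and $q(a,v)$ are polynomials of degree at most $k$ with nonnegative coefficients, and*

- *a) $p(a_J,\delta)\le(2a_J)^k$ and $q(a_J,\delta)\le(2a_J)^k$;*
- *b) $p(1,\lambda)\le1+2t/T$ and $q(1,\lambda)\le(2T-t)/T^2$;*
- *c) $p(a_0,\delta)\ge a_0^{\,t+1-T}$ and $q(a_0,\delta)\ge\delta a_0^{\,T-1-t}$.*

**Proof.** We use induction on $k$. Initially $p=1$ and $q=1/T$. All claims hold, since
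$$
\delta a_0^{T-2}=a_0^{2-T}=\sqrt\delta\le1/T.\tag{20}
$$
The claims are preserved by convex combinations, so it suffices to examine one solve of a stage $t$.

The optimality condition in (6) gives $\hat x=Ax-s$ for some $s\in\partial\Gamma(\hat x)$. This $s$ is a convex combination of pooled slopes. It follows that $\hat s=Wx+As$. Let $p$ and $q$ represent $x$ and $s$, with $p=0$ if $t=1$ and $q=0$ if $t=T$. The new trial point of stage $t$ and the new slope for $\mathcal Q_{t-1}$ are then represented by
$$
\hat p=a\,p+q,\qquad\hat q=v\,p+a\,q.
$$
The coefficients remain nonnegative and the degree grows by at most one.

Statement a) is preserved because $\delta\le1\le a_J$. Statement b) is preserved because
$$
\hat p(1,\lambda)\le1+\frac{2(t-1)}T+\frac2T,\qquad\hat q(1,\lambda)\le3\lambda+\frac{2T-t}{T^2}=\frac{2T-(t-1)}{T^2}.
$$
For c), evaluate at $(a_0,\delta)$. If $2\le t\le T-1$, use $\hat p\ge a_0p$ and $\hat q\ge a_0q$. If $t=1$, then $\hat p=q\ge a_0^{2-T}$ by (20). If $t=T$, then $\hat q=\delta p\ge\delta$. ∎

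The next proposition is the central step. Accuracy on the coordinates with growth rate $a_j$ forces the output polynomial to grow quickly in $v$. Nonnegativity of the coefficients turns this into growth in $a$, which raises the requirement at the next rate $a_{j+1}$.

**Proposition 4.2.** *If a DDP method applied to (18) outputs a point $x$ with $G(x)\le\delta/8$ after at most $N$ rounds, then*
$$
N\ge\frac{\eta^{-J}}{2\log(2a_J)}.\tag{21}
$$

**Proof.** Let $p$ represent $x_{T-1}$ as in Lemma 4.1. Since $G(x)\ge\frac\delta2\|x_{T-1}\|^2$, identity (17) gives
$$
\sum_{j=0}^{J-1}\int p(a_j,-w)^2\,d\nu(w)=\|x_{T-1}\|^2\le\frac14.
$$
Set $u_j:=\log p(a_j,\delta)$ for $0\le j\le J$. By Lemma 4.1(c) and nonnegativity of the coefficients, $u_j\ge u_0\ge0$.

For $j<J$, Lemma A.2 applied to $p(a_j,\cdot)$ gives
$$
u_j\le-(1-\eta)\log2+\eta\log p(a_j,\bar\delta).\tag{22}
$$
By (16), $a_j=a_{j+1}^\theta\cdot1^{1-\theta}$ and $\bar\delta=\delta^\theta\lambda^{1-\theta}$. Since $p$ has nonnegative coefficients, Hölder's inequality over its monomials gives
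$$
p(a_j,\bar\delta)\le p(a_{j+1},\delta)^\theta\,p(1,\lambda)^{1-\theta}\le3e^{u_{j+1}},\tag{23}
$$
where the last step uses Lemma 4.1(b).

Combining (22) and (23) with $\eta\le1/10$, we obtain
$$
u_j\le\eta u_{j+1}-0.9\log2+0.1\log3\le\eta u_{j+1}-\tfrac12.
$$
Hence $u_1\ge1/(2\eta)$ and $u_{j+1}\ge u_j/\eta$, so $u_J\ge\eta^{-J}/2$. On the other hand, Lemma 4.1(a) gives $u_J\le N\log(2a_J)$. ∎

**Proof of Theorem 2.4.** Fix $\sigma\in(0,1/2)$ with
$$
\gamma':=\frac{1-\sigma}{2(1+2\sigma)}>\gamma.
$$
Choose
$$
\theta=1-\sigma,\qquad\delta=\kappa^{-1/(1+2\sigma)},\qquad N=\lfloor\kappa^{\gamma\log T}\rfloor,\qquad J=\Big\lceil\frac{\log(\sigma(T-2)/2)}{\log(1/\theta)}\Big\rceil.
$$
In what follows, $o(1)$ tends to zero as $C\to\infty$, uniformly over $T\ge C$ and $\kappa\ge T^C$. Note that $\log T=o(1)\log\kappa$.

For large $C$ we have $\delta<\lambda$ and $1\le J\le T$. The choice of $J$ gives $\theta^{1-J}\le\sigma(T-2)/2$. By (16), this implies $a_{J-1}^4\le\delta^{-\sigma}$ and $a_J\le\delta^{-\sigma}$. Therefore
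$$
L_0/\mu=L_0^2/\delta\le4\delta^{-1-\sigma}\le\kappa,
$$
and we may take $L=\kappa\mu$ in (19).

Since $\|\xi\|^2=J$ and $\mu\le1\le L$, we have $R^2\le2T^2$. Together with $1/\kappa\le\delta$, this gives $R^2/\kappa^2\le\delta/8$ for large $C$.

Next, (16) and the inequality $\log(1/\theta)\le\sigma/(1-\sigma)$ give
$$
\log\frac1\eta=\frac\sigma2\log\frac\lambda\delta-\log2=(1-o(1))\frac{\sigma\log\kappa}{2(1+2\sigma)},\qquad J\ge(1-o(1))\frac{1-\sigma}\sigma\log T.
$$
In particular, $\eta\le1/10$. Also $\log(2\log(2a_J))=o(1)\log\kappa$. The logarithm of the right side of (21) is therefore at least $(\gamma'-o(1))\log T\log\kappa$, which exceeds $\log N$ for large $C$. By Proposition 4.2, no DDP method outputs an $(R^2/\kappa^2)$-solution within $N$ rounds. ∎

**Proof of Corollary 2.5.** For $\varepsilon=R^2/\kappa^2$ we have $\bar k=\mathcal O(\log\kappa)$. Also $\log(3K)=\frac12\log\kappa+\mathcal O(\log\log\kappa)$. Both upper bounds thus follow from Theorem 2.2. The bound on the limit inferior follows from Theorem 2.4.

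For the remaining lower bound, take $\gamma=1/4$ and apply Theorem 2.4 with $T':=\min\{T,\lfloor\kappa^{1/C}\rfloor\}$ stages. Append $T-T'$ stages with $F_t(u,x)=\frac12\|u\|^2$ and zero initial data. This leaves $R$ and $G^\star$ unchanged, and all pooled cuts for $\mathcal Q_{T'}$ have slope zero. The lower bound $\kappa^{(\log T')/4}$ therefore persists. Finally, $\log T'=\Omega(\log\min\{T,\kappa\})$. ∎

We close with three remarks on the instance (18).

First, the initial data are not special. Replace $F_t(u,x)$ by
$$
F_t(u+x_t^0,\,x+x_{t-1}^0)+\langle s_t^0,u\rangle-\langle s_{t-1}^0,x\rangle.
$$
This translates every run into one that starts from the origin with constant cuts.

Second, the instance is easy for other methods. The Hessian of $G$ lies between $\mu I$ and $3LI$, so the accelerated gradient method [17] reaches the required accuracy in $\mathcal O(\sqrt\kappa\log\kappa)$ steps.

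Third, the sets $X_t$ can be made compact. All trial points reachable in $N$ rounds have norm at most $\sqrt J\,(2a_J)^N$, so restricting to a ball of that radius changes nothing. This radius is very large, which is the reason for the limitation stated in the introduction.

## 5 Conclusion

For strongly convex multistage problems with smooth coupling, the best dimension-free complexity of unregularized DDP is $\kappa^{\Theta(\log\min\{T,\kappa\})}$. Recursive bisection attains it, and reduces the exponent for problem (1) from order $2^T$ to $\lceil\log_2T\rceil$. No rule for sequencing, selecting or aggregating cuts gives a bound polynomial in $T$ and $\kappa$. Such a bound requires an operation outside Definition 2.1, such as a proximal term or an extrapolation step.

Two questions remain open. The first is the exact constant in the exponent, which lies between those of $\frac12\log T$ and $\frac12\log_2T$. The second is whether a superpolynomial lower bound holds when the diameters and Lipschitz constants are polynomially bounded. The constants in (8) were chosen to simplify the proofs, and BDDP has not been tested numerically.

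## Appendix A. Technical lemmas

The first lemma collects standard properties of partial minimization.

**Lemma A.1.** *Let $Y$ be a nonempty closed convex set. Suppose that $\Psi(u,x)-\frac\mu2\|u\|^2$ is finite and convex, and that $\Psi(u,\cdot)$ is $L$-smooth for every $u\in Y$. Let $u(x)$ be the minimizer of $\Psi(\cdot,x)$ over $Y$, and let $V(x)$ be the minimum. Then $V$ is convex and $L$-smooth, with $\nabla V(x)=\nabla_2\Psi(u(x),x)$. Moreover, for all $u\in Y$ and all $x,y$,*
$$
\Psi(u,y)-V(x)-\langle\nabla V(x),y-x\rangle\ge\max\Big\{\frac\mu2\|u-u(x)\|^2,\ \frac1{2L}\|\nabla_2\Psi(u,y)-\nabla V(x)\|^2\Big\}.
$$

**Proof.** The minimizer exists and is unique by strong convexity, and $V$ is finite and convex. With $g=\nabla_2\Psi(u(x),x)$, we have
$$
V(y)\le\Psi(u(x),y)\le V(x)+\langle g,y-x\rangle+\frac L2\|y-x\|^2.
$$
Thus $g$ is the only subgradient of $V$ at $x$, and $V$ is $L$-smooth.

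Let $h(u,y)$ be the left side of the claimed inequality. It is nonnegative for $u\in Y$ and vanishes at $(u(x),x)$. Evaluating $h$ on the segment from this point to $(u,y)$ gives
$$
0\le\alpha h(u,y)-\frac\mu2\alpha(1-\alpha)\|u-u(x)\|^2,\qquad0<\alpha<1.
$$
Dividing by $\alpha$ and letting $\alpha\to0$ proves the first bound. The second holds because $h(u,\cdot)$ is nonnegative and $L$-smooth. ∎

The second lemma is a form of the two-constants theorem. It uses the following fact [19, Section 4.3]. If $\Omega\subset\mathbb C$ is a bounded simply connected domain and $g$ is a nonzero polynomial, then $\log|g(v_0)|$ is at most the average of $\log|g|$ over $\partial\Omega$ with respect to harmonic measure at $v_0\in\Omega$.

**Lemma A.2.** *Let $0<\delta<\bar\delta$ and $\eta:=2\sqrt{\delta/\bar\delta}\le1/10$. There is a probability measure $\nu$ on $[\delta,\bar\delta]$ such that every nonzero polynomial $g$ with nonnegative coefficients satisfies*
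$$
\log g(\delta)\le\frac{1-\eta}2\log\int g(-w)^2\,d\nu(w)+\eta\log g(\bar\delta).
$$

**Proof.** Let $\Omega$ be the open disc with center $-\delta$ and radius $\bar\delta-\delta$, with the slit $[-\bar\delta,-\delta]$ removed. The map $\varphi(v)=\sqrt{(v+\delta)/(\bar\delta-\delta)}$ sends $\Omega$ conformally onto the right half of the unit disc.

The function $\frac4\pi\operatorname{Re}\arctan\varphi(v)$ is bounded and harmonic on $\Omega$. Apart from the point $-\bar\delta$, it has boundary values $0$ on the slit and $1$ on the circle. Hence the harmonic measure of the circle at $v_0=\delta$ is
$$
\eta_0=\frac4\pi\arctan\sqrt{\frac{2\delta}{\bar\delta-\delta}}\le\eta,
$$
where we used $\bar\delta\ge400\delta$.

Let $\nu$ be the harmonic measure restricted to the slit, normalized and reflected to $[\delta,\bar\delta]$. On $\partial\Omega$ we have $|v|\le\bar\delta$, and so $|g(v)|\le g(\bar\delta)$. Therefore
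$$
\log g(\delta)\le(1-\eta_0)\int\log|g(-w)|\,d\nu(w)+\eta_0\log g(\bar\delta).
$$
The integral is at most $\log g(\bar\delta)$, so the inequality remains true with $\eta$ in place of $\eta_0$. Jensen's inequality completes the proof. ∎
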